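# A Short Proof of Practical Complete Tracking Through Gimbaled Unidirectional Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns tracking for vehicles that produce thrust along one steerable axis and in one sense only. Willebeek-LeMair and Woolsey showed that a smooth input-to-state stabilizing controller designed for unconstrained thrust can be redesigned to give such a vehicle global practical tracking, even when the commanded thrust passes through zero. Their result assumes smooth dynamics, a bounded actuation matrix, and no upper limit on thrust or angular acceleration. We give a short proof under the same assumptions, with the same ultimate bound, by constructing a different feedback law. A small offset keeps the thrust command away from zero, and cubic damping makes the angular velocity error created by resetting that offset harmless. The proof consists of three elementary lemmas and one Lyapunov estimate. It also rules out finite escape and accumulation of resets.

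**Index Terms**—Hybrid control, input-to-state stability, Lyapunov methods, multirotors, underactuated vehicles.

## I. Introduction

The problem studied here originates in position tracking for multirotor unmanned aerial vehicles (UAVs). A typical controller computes a desired thrust vector and then rotates the vehicle until its thrust axis points along that vector. If the desired thrust vanishes, there is no direction to point along. If it crosses zero, the desired direction can reverse instantly. This *free-fall singularity* arises whenever a unidirectional actuator must be aimed by rotating it.

Much of the literature proves convergence under conditions that keep the desired thrust away from zero; see the comparison in [1, Table I]. Hua, Hamel, Morin, and Samson [3] obtain ultimate boundedness without such a condition. Pucci, Hamel, Morin, and Samson [4, Sec. 4.2] observe that the thrust command should be modified so that it cannot vanish, and they leave the modification to future work.

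The closest works are those of Willebeek-LeMair and Woolsey, who treat planar actuators in [2] and three-dimensional actuators with a minimum thrust $U_1\ge0$ in [1]. Their main result starts from a smooth controller that, with unconstrained thrust, gives input-to-state stability (ISS) with gain $\gamma$. It states that if the actuation matrix is bounded by $\bar g$ and the inputs have no upper limits, then the gimbaled vehicle can achieve any ultimate tracking bound $\Delta>\gamma(\bar gU_1)$. The references may be any smooth trajectories of the unconstrained vehicle. To our knowledge, [1] contains the only previous proof.

That proof allows the target direction to become undefined and constructs a set of admissible attitudes that expands smoothly as this happens. It uses six lemmas, five corollaries, and a proposition to reach the inner-loop convergence theorem. The proof given here keeps the target direction defined at all times. It rests on two observations.

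First, some vector of length $\varepsilon$ is always orthogonal to both the thrust command and the current thrust axis. Adding it to the command gives a vector that is neither zero nor opposite to the axis. One operation therefore removes both the free-fall singularity and the antipodal singularity of pointing control. After initialization, the offset is reset only when the command has size $O(\varepsilon)$, where even a large change of direction is a small change of thrust.

Second, a reset can create an arbitrarily large angular velocity error, but under cubic damping the time integral of this error, suitably scaled, is bounded independently of its initial value. The error therefore enters the Lyapunov function through a bounded term, and resets require no condition on angular velocity.

Table I lists the resulting simplifications.

**TABLE I.** Ingredients of the two proofs.

| Task | Proof in [1] | This paper |
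|---|---|---|
| Zero thrust command | Admissible angle sets, a smooth underestimate of their size, gated feedforward terms | Orthogonal offset |
| Global pointing | Target frame, modified Rodrigues parameters, their shadows | The same offset |
| Minimum thrust | Schedule fitted to an annular sector | One square root |
| Thrust error bound | Case analysis and a derivative estimate | Triangle inequality |
| Switching | Two rules | One threshold |

Theorems 2–4 of [1] are phrased for the feedback law built there. We prove their conclusions for a different law, and so obtain the existence statement [1, Corollary 6] unchanged. We make no claim about the original law.

Several ingredients are borrowed. Driving the thrust to a ball around its command and then invoking ISS is the architecture of [1], [2]. The target angular velocity and the weighted half-angle error are adapted from [4, Proposition 3], which extends [3]. Aguiar and Hespanha [5] use a small constant offset to obtain practical tracking for underactuated vehicles. Hysteresis is a standard remedy for topological obstructions in attitude control [6], and polynomial damping is a standard source of estimates independent of the initial condition [7]. The contribution here is the orthogonal reset rule and its combination with such damping. No result from these papers is assumed in the proofs.

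Section II states the problem. Section III constructs the controller and proves the guarantees. Section IV treats the multirotor, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|v\|_A$ is the distance from $v$ to a set $A$, and $\bar{\mathbb B}^n$ is the closed unit ball of $\mathbb R^n$. The standard basis of $\mathbb R^3$ is $\mathrm e_1,\mathrm e_2,\mathrm e_3$, and $\hat\omega$ is the matrix with $\hat\omega v=\omega\times v$. Smooth means $C^\infty$.

## II. Problem Formulation

The system of [1], with its attitude kinematics written in matrix form, is

$$
\dot x=f(t,x)+g(t,x)\lambda u_1,\qquad \dot R=R\hat\omega,\qquad \dot\omega=u_2. \tag{1}
$$

Here $x\in\mathbb R^n$ is the outer-loop state, $R\in SO(3)$ is the gimbal attitude, and $\omega\in\mathbb R^3$ is its body angular velocity. The thrust axis is $\lambda=R\mathrm e_3$, and $\mu=R\mathrm e_1$ is an auxiliary axis. The inputs $u_1\in[U_1,\infty)$ and $u_2\in\mathbb R^3$ must be piecewise continuous, where $U_1\ge0$. The applied thrust is $\mathrm a=\lambda u_1$.

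The maps $f$ and $g$ are smooth, and $\|g(t,x)\|\le\bar g$ for a constant $\bar g>0$. The full column rank condition imposed on $g$ in [1] will not be needed.

Treating thrust as unconstrained gives the surrogate system

$$
\dot x=f(t,x)+g(t,x)u_{\mathrm a}+\mathrm w, \tag{2}
$$

with input $u_{\mathrm a}\in\mathbb R^3$ and disturbance $\mathrm w$. The reference class $X^\star$ consists of the solutions of (2) on $[0,\infty)$ generated by smooth inputs with $\mathrm w\equiv0$. For $x^\star\in X^\star$, write $e=x-x^\star$.

**Assumption 1.** There are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$, and, for each $x^\star\in X^\star$, a known smooth function $\kappa_{x^\star}$ such that the solutions of (2) with $u_{\mathrm a}=\kappa_{x^\star}(t,e)$ and $\mathrm w\in L^\infty$ satisfy

$$
\|e(t)\|\le\beta(\|e(T)\|,t-T)+\gamma\Big(\sup_{\tau\ge T}\|\mathrm w(\tau)\|\Big),\qquad t\ge T\ge0. \tag{3}
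$$

**Definition 1** ([1])**.** A feedback law for (1), parameterized by $x^\star$, achieves *practical complete tracking* (PCT) with bound $\Delta>0$ if $\limsup_{t\to\infty}\|e(t)\|\le\Delta$ for every $x^\star\in X^\star$ and every initial state of (1).

The goal is to achieve PCT, under Assumption 1, for any $\Delta>\gamma(\bar gU_1)$.

## III. Controller Design

Fix a reference $x^\star\in X^\star$, a thrust tolerance $r>U_1$, and a rate $k>0$. Define

$$
\mathrm a^\star=\kappa_{x^\star}(t,x-x^\star(t)),\qquad \mathcal A(t)=\mathrm a^\star(t)+r\bar{\mathbb B}^3,\qquad \varepsilon=\frac{r-U_1}{20}.
$$

The first equation of (1) is then (2) under the baseline controller, with disturbance

$$
\mathrm w=g(t,x)(\mathrm a-\mathrm a^\star). \tag{4}
$$

Section III-A drives $\mathrm a(t)$ to $\mathcal A(t)$, and Section III-B applies (3).

### A. Inner-loop Design

#### 1) Offsetting the Thrust Command

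The controller stores one piecewise constant vector $d\in\mathbb R^3$ and aims the thrust axis at

$$
b=\mathrm a^\star+d.
$$

At $t=0$, and whenever $\|b\|$ falls to $\varepsilon/2$, the offset is *reset* to a vector satisfying

$$
\|d\|=\varepsilon,\qquad d^{\mathsf T}\mathrm a^\star=0,\qquad d^{\mathsf T}\lambda=0. \tag{5}
$$

For example, take $d$ along $\lambda\times\mathrm a^\star$ if this vector is nonzero, and take $d=\varepsilon\mu$ otherwise. At a reset time, all signals are assigned their values after the reset.

Let $p=b/\|b\|$, and let $\theta\in[0,\pi]$ be the angle between $\lambda$ and $p$. For $\theta<\pi$, measure the pointing error by

$$
h=\|b\|\tan(\theta/2).
$$

**Lemma 1.** Immediately after any reset, $\|b\|\ge\varepsilon$, $\theta<\pi$, and

$$
h\le2\varepsilon+2\|\mathrm a^\star\|^2/\varepsilon. \tag{6}
$$

If the reset occurs at a positive time, then $h\le13\varepsilon/2$.

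*Proof:* By (5), $\|b\|^2=\|\mathrm a^\star\|^2+\varepsilon^2$. The unit vector $d/\varepsilon$ is orthogonal to $\lambda$ and has inner product $\varepsilon$ with $b$, so $\|b\|\sin\theta\ge\varepsilon$. Hence $\theta<\pi$ and

$$
h=\frac{\|b\|^2(1-\cos\theta)}{\|b\|\sin\theta}\le\frac{2\|b\|^2}{\varepsilon},
$$

which is (6). At a positive reset time the old offset satisfies $\|\mathrm a^\star+d\|=\varepsilon/2$, so $\|\mathrm a^\star\|\le3\varepsilon/2$. Substituting in (6) gives the last claim. ∎

#### 2) Choosing the Thrust Magnitude

Prescribe

$$
u_1=U_1+\sqrt{\|\mathrm a^\star\|^2+\varepsilon^2}. \tag{7}
$$

This is a smooth function of $(t,x)$ that exceeds $U_1$ and is unaffected by resets.

**Lemma 2.** If $b\ne0$ and $\theta<\pi$, then $\|\mathrm a-\mathrm a^\star\|\le U_1+3\varepsilon+2h$.

*Proof:* Write

$$
\mathrm a-\mathrm a^\star=(u_1-\|b\|)\lambda+\|b\|(\lambda-p)+d.
$$

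We have $0\le u_1-\|\mathrm a^\star\|\le U_1+\varepsilon$, and $\|b\|$ differs from $\|\mathrm a^\star\|$ by at most $\varepsilon$. The first term therefore has norm at most $U_1+2\varepsilon$. The second has norm $2\|b\|\sin(\theta/2)\le2h$, and the third has norm $\varepsilon$. ∎

#### 3) Steering the Thrust Axis

Let $\Omega=R\omega$ be the inertial angular velocity, so that $\dot\lambda=\Omega\times\lambda$ and $\dot\Omega=Ru_2$. In what follows, dots denote derivatives along (1) and (7) with $d$ held fixed. For $b\neq0$ and $\theta<\pi$, define

$$
\Omega^\star=p\times\dot p+\Big(k+\frac{p^{\mathsf T}\dot b}{\|b\|}\Big)\lambda\times p+\sigma p,\qquad
c=\frac{1+\cos\theta}{\|b\|},\qquad
s=\frac{\Omega-\Omega^\star}{c}. \tag{8}
$$

The spin rate $\sigma$ is any smooth real function of $(t,x,R)$, for instance zero. Prescribe

$$
u_2=R^{\mathsf T}\Big(\dot\Omega^\star+\dot c\,s-kc\Big(1+\frac{\|s\|^2}{k^2\varepsilon^2}\Big)s\Big). \tag{9}
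$$

There is no algebraic loop in (9). Indeed, $\dot b=\partial_t\mathrm a^\star+\partial_x\mathrm a^\star\,(f+g\lambda u_1)$ depends only on $(t,x,\lambda)$. Thus $\Omega^\star$ and $c$ depend only on $(t,x,R)$, and their derivatives depend only on $(t,x,R,\omega)$. For fixed $d$, the closed loop is a smooth differential equation on the open set

$$
\mathcal O_d=\{(t,x,R,\omega)\mid b\ne0,\ \theta<\pi\}.
$$

Differentiating $cs=\Omega-\Omega^\star$ and substituting (9) gives

$$
\dot s=-k\Big(1+\frac{\|s\|^2}{k^2\varepsilon^2}\Big)s. \tag{10}
$$

**Lemma 3.** Along solutions in $\mathcal O_d$, the function $h$ is locally Lipschitz and satisfies $\dot h\le-kh+\|s\|$ almost everywhere.

*Proof:* The function $h=\|\lambda\times b\|/(1+\lambda^{\mathsf T}p)$ is the norm of a smooth vector function, so it is locally Lipschitz. Since $h\ge0$, its derivative vanishes at each zero where it exists, and the inequality holds there.

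Suppose $h>0$. Then $0<\theta<\pi$, and $q=(\lambda\times p)/\sin\theta$ is a unit vector orthogonal to $p$. Differentiate $\cos\theta=\lambda^{\mathsf T}p$ using $\dot\lambda=\Omega\times\lambda$ and $\dot p=(p\times\dot p)\times p$. With $\Omega=\Omega^\star+cs$, this gives

$$
\dot\theta=-q^{\mathsf T}(\Omega-p\times\dot p)=-\Big(k+\frac{p^{\mathsf T}\dot b}{\|b\|}\Big)\sin\theta-c\,q^{\mathsf T}s.
$$

Since $\partial h/\partial\theta=1/c$ and $(\sin\theta)/c=h$,

$$
\dot h=\frac{p^{\mathsf T}\dot b}{\|b\|}\,h+\frac{\dot\theta}{c}=-kh-q^{\mathsf T}s\le-kh+\|s\|.
$$

This proves the lemma. ∎

#### 4) Lyapunov Analysis

Define

$$
W=2h+2\varepsilon\arctan\frac{\|s\|}{k\varepsilon},\qquad V=\max\{0,\,W-17\varepsilon\}. \tag{11}
$$

The second term of $W$ lies in $[0,\pi\varepsilon)$ for every angular velocity. By (10), its derivative between resets is exactly $-2\|s\|$. Write $V(t)$ for the value of $V$ along a solution.

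**Theorem 1.** Let Assumption 1 hold, and let $x^\star\in X^\star$, $r>U_1$, and $k>0$. From every initial state, the solution of (1) under (5), (7), and (9) exists on $[0,\infty)$ and has finitely many resets in each bounded interval. In particular, the inputs are admissible. Moreover,

$$
\|\mathrm a(t)\|_{\mathcal A(t)}\le V(t)\le V(T)\exp(-k(t-T)),\qquad t\ge T\ge0, \tag{12}
$$

and $V(0)\le4\|\mathrm a^\star(0)\|^2/\varepsilon$. Thus $\mathcal A(t)$ globally attracts $\mathrm a(t)$.

*Proof:* By Lemma 1, each reset places the state in $\mathcal O_d$ with $\|b\|\ge\varepsilon$. Follow the maximal solution in $\mathcal O_d$ until $\|b\|=\varepsilon/2$, reset, and repeat. This defines a solution on a maximal interval $[0,t_f)$. We first prove the estimates on this interval.

Between resets, Lemma 3 and the properties noted after (11) give, almost everywhere,

$$
\dot W\le-2kh+2\|s\|-2\|s\|=-2kh\le-k(W-17\varepsilon).
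$$

Hence $V(t)\exp(kt)$ is nonincreasing between resets. After a reset at a positive time, Lemma 1 gives $W\le(13+\pi)\varepsilon<17\varepsilon$, so $V=0$. Therefore $V(t)\exp(kt)$ is nonincreasing on all of $[0,t_f)$, which is the second inequality in (12). The first follows from Lemma 2:

$$
\|\mathrm a-\mathrm a^\star\|\le U_1+3\varepsilon+W\le U_1+20\varepsilon+V=r+V. \tag{13}
$$

At $t=0$, (6) gives $W\le(4+\pi)\varepsilon+4\|\mathrm a^\star(0)\|^2/\varepsilon$, which yields the bound on $V(0)$.

Now suppose $t_f<\infty$. By (13), the disturbance (4) is bounded by $\bar g(r+V(0))$ on $[0,t_f)$. Extending it by zero and applying (3) shows that $x$ is bounded on $[0,t_f)$. Since $\dot b$ is a continuous function of $(t,x,\lambda)$ that does not involve $d$, we have $\|\dot b\|\le L$ between resets for a single constant $L>0$. From one reset to the next, $\|b\|$ must fall by at least $\varepsilon/2$, which takes time at least $\varepsilon/(2L)$. There are thus finitely many resets in $[0,t_f)$.

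After the last reset, $\|b\|\ge\varepsilon/2$ and $2h\le17\varepsilon+V(0)$, so $\theta$ is bounded away from $\pi$. The quantities $\Omega^\star$ and $c$ are bounded by (8), and $\|s\|$ is nonincreasing by (10). Hence $\omega=R^{\mathsf T}(\Omega^\star+cs)$ is bounded. The solution remains in a compact subset of $\mathcal O_d$ and can be continued, contradicting maximality. So $t_f=\infty$, and the resets have no finite accumulation point. ∎

**Remark 1.** Suppose the thrust axis starts aligned with the command, meaning $\mathrm a^\star(0)=\|\mathrm a^\star(0)\|\lambda(0)$. Then at $t=0$ we have $\|b\|\sin\theta=\varepsilon$ and $\cos\theta\ge0$, so $h\le\varepsilon$ and $V(0)=0$. In this case $\mathrm a(t)\in\mathcal A(t)$ for all $t\ge0$, whatever the initial angular velocity.

**Remark 2.** The spin rate $\sigma$ remains available for a secondary objective. For example, given a smooth pointing vector $\nu(t)$ and a gain $k_\mu>0$, the choice $\sigma=k_\mu(\lambda\times\mu)^{\mathsf T}\nu$ is the counterpart of the heading term in [1]. Like Theorems 2–4 of [1], the theorems here assert nothing about heading.

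### B. Long-term Behavior of the Composite System

The outer-loop guarantees now follow from ISS, by the same argument as in [1].

**Theorem 2.** Under the hypotheses and feedback law of Theorem 1, every solution satisfies

$$
\|e(t)\|\le\beta(\|e(T)\|,t-T)+\gamma\big(\bar gr+\bar gV(T)\big),\qquad t\ge T\ge0, \tag{14}
$$

and

$$
\limsup_{t\to\infty}\|e(t)\|\le\gamma(\bar gr). \tag{15}
$$

*Proof:* By (12) and (13), the disturbance (4) has norm at most $\bar g(r+V(T))$ on $[T,\infty)$. Thus (3) gives (14). Let $t\to\infty$ in (14), and then let $T\to\infty$. Since $V(T)\to0$ and $\gamma$ is continuous, (15) follows. ∎

**Corollary 1.** Under Assumption 1, for every $\Delta>\gamma(\bar gU_1)$ there is a feedback law for (1) that achieves PCT with bound $\Delta$.

*Proof:* The number $r=\gamma^{-1}(\Delta)/\bar g$ exceeds $U_1$. Apply Theorem 2 with this $r$. ∎

**Remark 3.** These statements correspond to those of [1] as follows. Estimate (12) is the attraction estimate of [1, Theorem 2], with the comparison function $\chi$ used there replaced by the identity. For the ball $\mathcal B_T=\gamma(\bar gr+\bar gV(T))\bar{\mathbb B}^n$, estimate (14) reads $\|e(t)\|_{\mathcal B_T}\le\beta(\|e(T)\|,t-T)$, which is the stability estimate of [1, Theorem 3]. Bound (15) is that of [1, Theorem 4], and Corollary 1 is [1, Corollary 6].

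## IV. Application to Multirotor UAVs

The multirotor result of [1] is recovered with the same baseline controller. In a body frame whose third axis is the thrust axis, the model is

$$
m\ddot\xi=mg_0\mathrm e_3+\lambda u_1,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=(J\omega)\times\omega+\tau,
$$

where $\xi$ is position, $m$ is mass, $g_0$ is gravitational acceleration, $J$ is inertia, and $\tau$ is torque. Setting $\tau=\omega\times J\omega+Ju_2$ and $x=(\xi,\dot\xi)$ gives (1) with $\bar g=1/m$. For any smooth position reference $\xi^\star$ and gains $k_P,k_D>0$, take

$$
\kappa_{x^\star}=m\ddot\xi^\star-mg_0\mathrm e_3-k_P(\xi-\xi^\star)-k_D(\dot\xi-\dot\xi^\star).
$$

The surrogate error obeys $\dot e=Ae+\mathrm w$, where $A$ is Hurwitz and independent of the reference. Choose $M,\alpha>0$ with $\|\exp(At)\|\le M\exp(-\alpha t)$ for $t\ge0$. Variation of constants verifies Assumption 1 with $\gamma(v)=Mv/\alpha$. For each $r>U_1$, Theorem 2 then gives

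$$
\limsup_{t\to\infty}\|e(t)\|\le\frac{Mr}{\alpha m}
$$

from every initial state, including for references that cross or remain in free fall. If $e(0)=0$ and the thrust axis starts aligned as in Remark 1, then (14) shows that this bound holds at all times.

## V. Conclusions

The practical complete tracking theorem of [1] was proved with a feedback law whose only memory is a small offset vector. An orthogonal reset keeps the target direction well defined. Cubic damping ensures that the Lyapunov function is zero after every reset at a positive time, regardless of the angular velocity.

The law was chosen for the brevity of its proof and has not been simulated. It retains a small thrust bias away from free fall, does not reduce thrust during misalignment, and can request large angular accelerations after a reset, especially when $r-U_1$ is small. The model (1) permits this behavior. Performance under torque limits or measurement noise would require a separate analysis.
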